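\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Two-Thirds Law for Deterministic Proximal Algorithms Finding a Weakly Sharp Normalized Nash Equilibrium under Linear Shared Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Weak sharpness allows a normalized Nash equilibrium to be computed exactly by finitely many proximal steps. For quadratic games with a convex regularized Nikaido-Isoda function, Sultana and Valecha bounded the number of steps by $\Delta^2+1$, where $\Delta$ is the initial distance divided by the product of the step size and the sharpness modulus. We determine how far this estimate can be improved when each player controls at most $d$ variables and the players share at most $k$ linear constraints. We consider deterministic algorithms that know the private strategy sets and these parameters, and that access the losses and the shared constraints only through proximal steps of bounded size with freely chosen centers. For $\Delta\ge1$, the optimal worst-case number of steps is, up to absolute constants,
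$$\min\big\{\Delta,\ (d(k+1))^{1/3}\Delta^{2/3}\big\}.$$
The upper bound does not depend on the number of players and holds for monotone games with a unique, weakly sharp normalized equilibrium. The lower bound holds already for the quadratic games of Sultana and Valecha. In particular, for fixed $d$ and $k$, the exponent $2$ can be lowered to $2/3$ and no further.
}

\section{Introduction}

In a Nash game \cite{nash}, each player selects a strategy from a set of his own. Rosen \cite{rosen} studied games in which the players must also respect common constraints, such as the capacity of a shared resource. These are now called jointly convex generalized Nash equilibrium problems (GNEP). In many such models the players are numerous, but each controls few variables and few resources are shared. This article concerns the effect of that structure on the exact computation of an equilibrium.

Suppose that player $i\in\{1,\dots,N\}$ controls $x_i\in\R^{n_i}$, and write $x=(x_{-i},x_i)\in\R^n$. Given a closed convex set $X\subseteq\R^n$ and loss functions $\theta_i:\R^n\to\R$, player $i$ faces the problem
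$$\min_{z_i}\ \theta_i(x_{-i},z_i)\quad\text{subject to}\quad (x_{-i},z_i)\in X.$$
Put $F(x)=(\nabla_{x_i}\theta_i(x))_{i=1}^N$. A \textit{normalized Nash equilibrium} (NNE) is a solution of the variational inequality $VI(F,X)$, that is, a point $x^*\in X$ with
$$\ip{F(x^*)}{z-x^*}\ge0\quad\text{for each } z\in X.$$
When each loss is convex in its player's variable, such a point solves the problems of all players simultaneously \cite{ffp}.

Finite termination of the proximal point algorithm (PPA) goes back to Rockafellar \cite{rock}. It was related to weak sharp minima by Ferris \cite{ferris} and Burke-Ferris \cite{burke}, and Marcotte-Zhu \cite{marcotte} studied weak sharpness for variational inequalities. Let $r$ be the step size, $\gamma$ the sharpness modulus and $R$ a bound on the initial distance to the solution set, and put
$$\Delta=\frac{R}{r\gamma}.$$
Al-Homidan et al. \cite[Theorem 4.6]{homidan} proved that PPA solves a weakly sharp monotone variational inequality within $\Delta^2+1$ steps, and Nguyen et al. \cite{nguyen} treated equilibrium problems. Sultana-Valecha \cite{sv} developed this theory for games whose regularized Nikaido-Isoda function is convex in its first argument. They obtained the estimate $\Delta^2+1$ for a class of quadratic games. Finite termination of proximal iterations also appears in the recent method of Bemporad-Tatarenko \cite{bemporad} for linear-quadratic games. An elementary argument, recalled in Lemma \ref{basic}, improves the count to $\lceil\Delta\rceil$, and PPA can need that many steps even with a single scalar player. Lower bounds for all algorithms based on proximal steps are known for residuals \cite{park} and for function values \cite{jang}. They do not address exact termination or the division of variables among players.

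In this work, we show that this division changes the exponent. Suppose that $n_i\le d$ for all $i$ and that $X$ is cut out of a product of private convex sets by at most $k$ linear inequalities. For $\Delta\ge1$, we prove that
\begin{equation}\label{law}
\Theta\Big(\min\big\{\Delta,\ (d(k+1))^{1/3}\Delta^{2/3}\big\}\Big)
\end{equation}
proximal steps of size at most $r$ are necessary and sufficient for a deterministic algorithm, with absolute constants in both directions. The upper bound (Theorem \ref{upper}) holds for any number of players, provided that $F$ is monotone and the NNE is unique and weakly sharp. Monotonicity and uniqueness both follow from the convexity hypothesis of \cite{sv}. The lower bound (Theorem \ref{lower}) is proved within the quadratic class of \cite{sv}. In our model the algorithm knows the parameters and the private sets, it sees the losses and the shared constraints only through proximal steps, and only these steps are counted. For $k=0$ the feasible set is completely known, and the exponent $2/3$ is already optimal on boxes.

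The article is organized as follows. Section \ref{prelim} fixes the assumptions and the model of computation. Section \ref{ell1} shows that weak sharpness of the above games automatically holds in the $\ell_1$-norm. Section \ref{alg} uses this fact to construct an algorithm attaining (\ref{law}). Section \ref{low} proves the matching lower bound.

\section{Preliminaries and Notations}\label{prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\mathbb B$ for its closed unit ball and $\norm{\cdot}_1$ for the $\ell_1$-norm. For a closed convex set $K$, the symbols $P_K$, $T_K$ and $N_K$ denote the projection, the tangent cone and the normal cone. For $a>0$, the regularized Nikaido-Isoda (NI) function \cite{kanzow} is
$$\psi_a(x,z)=\sum_{i=1}^N\big[\theta_i(x)-\theta_i(x_{-i},z_i)\big]-\frac a2\norm{x-z}^2.$$
Following \cite{sv}, the set $X^*$ of NNE is \textit{weakly sharp} with modulus $\gamma>0$ if
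$$-F(x^*)+\gamma\mathbb B\subseteq\bigcap_{x\in X^*}[T_X(x)\cap N_{X^*}(x)]^\circ\quad\text{for each }x^*\in X^*,$$
where $^\circ$ denotes the polar cone. When $X^*=\{x^*\}$, the right side is $N_X(x^*)$ and the condition becomes
\begin{equation}\label{sharp}
\ip{F(x^*)}{x-x^*}\ge\gamma\norm{x-x^*}\quad\text{for each }x\in X.
\end{equation}

Fix integers $d\ge1$, $k\ge0$ and numbers $\gamma,r,R>0$, and put
$$s=d(k+1),\qquad \Delta=R/(r\gamma).$$
We work with the following assumptions.
\begin{itemize}
\item[(A1)] $X=\{x\in\prod_iX_i\,|\,Bx\le b\}$, where each private set $X_i\subseteq\R^{n_i}$ is closed and convex, $n_i\le d$, and $B$ has at most $k$ rows;
\item[(A2)] each $\theta_i$ is continuously differentiable and convex in $x_i$;
\item[(A3)] $F$ is monotone on $X$, there is a unique NNE $x^*$, and (\ref{sharp}) holds;
\item[(A4)] a point $x^0\in X$ with $\norm{x^0-x^*}\le R$ is given.
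\end{itemize}
Let $\mathcal M$ be the class of all such games, with any number of players. The first lemma connects this class with the setting of \cite{sv}.

\begin{lemma}\label{NI}
Suppose (A1) and (A2) hold.
\begin{itemize}
\item[a)] If $\psi_a(\cdot,z)$ is convex on $X$ for each $z\in X$, then $F$ is strongly monotone on $X$. In particular, the NNE is unique, and weak sharpness implies (A3).
\item[b)] For $x\in X$, $y\in\R^n$ and $\rho>0$, the condition
\begin{equation}\label{prox}
\psi_a(x,z)-\frac1\rho\ip{z-x}{x-y}\le0\quad\text{for each }z\in X
\end{equation}
is equivalent to $-F(x)-(x-y)/\rho\in N_X(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\psi_a(\cdot,z)$ vanishes at $z$ and has gradient $F(z)$ there. Its convexity and (A2) give
$$\ip{F(z)}{x-z}\le\psi_a(x,z)\le\ip{F(x)}{x-z}-\frac a2\norm{x-z}^2.$$
A continuous strongly monotone variational inequality on a non-empty closed convex set has exactly one solution \cite{fp}, so a) follows. The left side of (\ref{prox}) is concave in $z$, vanishes at $z=x$ and has gradient $-F(x)-(x-y)/\rho$ there. This proves b).
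\end{proof}

For a game in $\mathcal M$, condition (\ref{prox}) therefore has a unique solution $x=J_\rho(y)$, which does not depend on $a$. We call it the \textit{proximal step} with center $y$ and size $\rho$. The PPA of \cite{sv} with constant step size is $x^t=J_r(x^{t-1})$.

The quadratic games of \cite{sv} have losses
$$\theta_i(x)=\frac12x_i^TA_{ii}x_i+\sum_{l\ne i}x_l^TA_{li}x_i,$$
where each $A_{ii}$ is symmetric and $C+C^T$ is positive definite. Here $C$ has diagonal blocks $\frac12A_{ii}$ and off-diagonal blocks $A_{li}$. We denote the games of this type in $\mathcal M$ by $\mathcal Q$.

\begin{remark}\label{skew}
Let $D$ be a positive definite diagonal matrix, and let $S$ be skew-symmetric with zero diagonal blocks. Take for $A_{li}$ the blocks of $(S+D)^T$. Then $F(x)=(S+D)x$ and $C+C^T=D$, so the game is of the above type. The Hessian of $\psi_a(\cdot,z)$ is $D-aI$, which is positive semidefinite when $a$ is at most the smallest diagonal entry of $D$.
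\end{remark}

\begin{definition}
A proximal algorithm is a deterministic procedure with input $d,k,\gamma,r,R,x^0$ and $X_1,\dots,X_N$. At step $t$ it uses the input and the earlier answers to choose $y^t\in\R^n$ and $r_t\in(0,r]$, and it receives the answer $x^t=J_{r_t}(y^t)$. It solves a game if it stops and outputs $x^*$.
\end{definition}

Some bound on the step sizes is needed to make the count meaningful, because by the next lemma one step of size $R/\gamma$ reaches $x^*$. The argument is standard.

\begin{lemma}\label{basic}
For a game in $\mathcal M$ and $x=J_r(y)$, we have
\begin{equation}\label{cut0}
\ip{y-x}{x-x^*}\ge r\ip{F(x^*)}{x-x^*}
\end{equation}
and $\norm{x-x^*}\le\max\{0,\norm{y-x^*}-r\gamma\}$. Hence PPA reaches $x^*$ within $\lceil\Delta\rceil$ steps.
\end{lemma}
\begin{proof}
By Lemma \ref{NI} b), the left side of (\ref{cut0}) is at least $r\ip{F(x)}{x-x^*}$, and monotonicity gives (\ref{cut0}). Together with (\ref{sharp}), this yields
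$$\norm{y-x^*}\norm{x-x^*}\ge\ip{y-x^*}{x-x^*}\ge\norm{x-x^*}^2+r\gamma\norm{x-x^*}.\qedhere$$
\end{proof}

We also use two published inequalities. The first is the log-concave form of Gr\"unbaum's theorem, and the second is due to \v Sid\'ak.

\begin{lemma}\label{tools}
\leavevmode
\begin{itemize}
\item[a)] {\rm\cite[Lemma 5.12]{lv}} For a probability measure on $\R^n$ with log-concave density, every closed halfspace containing the barycenter has measure at least $1/e$.
\item[b)] {\rm\cite{sidak}} If $(g_1,\dots,g_T)$ is a centered Gaussian vector and $h>0$, then
$$\mathbb P(|g_t|\le h\text{ for all }t)\ge\prod_{t=1}^T\mathbb P(|g_t|\le h).$$
\end{itemize}
\end{lemma}

\section{Weak Sharpness in the $\ell_1$-Norm}\label{ell1}

Weak sharpness is stated in \cite{marcotte,sv} with the Euclidean norm. For a general set $X$, passing to the $\ell_1$-norm costs a factor $\sqrt n$, which grows with the number of players. Under (A1) the cost is only $\sqrt s$. The reason is that a cheapest deviation from the equilibrium involves at most $k+1$ players, by the counting argument familiar from the Shapley-Folkman lemma.

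\begin{theorem}\label{l1}
Every game in $\mathcal M$ satisfies
$$\ip{F(x^*)}{x-x^*}\ge\frac{\gamma}{\sqrt s}\norm{x-x^*}_1\quad\text{for each }x\in X.$$
\end{theorem}
\begin{proof}
Let $w=x-x^*\ne0$, and let $w^{(i)}\in\R^n$ agree with $w$ in block $i$ and vanish elsewhere. Using only the indices with $w_i\ne0$, consider all $\tau=(\tau_i)\ge0$ such that
$$\sum_i\tau_iBw^{(i)}=Bw,\qquad\sum_i\tau_i\norm{w_i}_1=\norm w_1.$$
They form a polytope containing $(1,\dots,1)$. Choose a vertex $\tau$ minimizing $\sum_i\tau_i\ip{F(x^*)}{w^{(i)}}$. There are at most $k+1$ equations, so $\tau$ has at most $k+1$ non-zero entries. Hence $w'=\sum_i\tau_iw^{(i)}$ has at most $s$ non-zero coordinates, and $\norm{w'}_1=\norm w_1$.

For small $t>0$ we have $x_i^*+t\tau_iw_i\in X_i$ and $B(x^*+tw')=B(x^*+tw)\le b$. Thus $x^*+tw'\in X$, and (\ref{sharp}) gives
$$\ip{F(x^*)}{w}\ge\ip{F(x^*)}{w'}\ge\gamma\norm{w'}\ge\frac{\gamma}{\sqrt s}\norm{w}_1.\qedhere$$
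\end{proof}

\begin{remark}
The uniqueness supplied by Lemma \ref{NI} is essential in Theorem \ref{l1}. Take scalar players $0,1,\dots,p$, the private constraint $x_0\ge0$, the shared constraint $\sum_{i\ge1}x_i\le\sqrt p\,x_0$, and $F\equiv(1,0,\dots,0)$. The set of NNE is weakly sharp with modulus $1/\sqrt2$, but the $\ell_1$-distance from $x\in X$ to this set can equal $(1+\sqrt p)x_0$.
\end{remark}

\section{Finite Termination of a Recentered Proximal Algorithm}\label{alg}

Put $\sigma=r\gamma/\sqrt s$. By (\ref{cut0}) and Theorem \ref{l1},
\begin{equation}\label{cut}
\ip{y-x}{x-x^*}\ge\sigma\norm{x-x^*}_1\quad\text{whenever }x=J_r(y).
\end{equation}
Our algorithm first averages PPA iterates in order to place $x^*$ in an $\ell_1$-ball. It then shrinks this ball by the center of gravity method (see \cite{ny}), with volume replaced by a Laplace distribution. The new center of the ball is obtained from an accuracy certificate in the sense of Nemirovski et al. \cite{nor}.

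\begin{lemma}\label{shrink}
Consider a game in $\mathcal M$. Given $\bar x\in\R^n$ and $\rho>0$ with $\norm{\bar x-x^*}_1\le\rho$, one can find a point $\bar x'$ with $\norm{\bar x'-x^*}_1\le\rho/4$ using at most $T=\lceil20\sqrt{\rho/\sigma}\rceil$ proximal steps of size $r$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\sigma\rho/4$ and $\ell=\sqrt\varepsilon/2$. Let $\zeta\in\R^n$ have independent coordinates with density $\frac12e^{-|t|}$, and let $\nu$ be the law of $\bar x+\ell\zeta$. Start with $K_0=\R^n$. For $t=1,\dots,T$, let $y^t$ be the barycenter of $\nu$ restricted to $K_{t-1}$ and compute $x^t=J_r(y^t)$. If $x^t=y^t$, then $x^t=x^*$ by (\ref{cut}) and we stop. Otherwise, put
$$u^t=\frac{y^t-x^t}{\norm{y^t-x^t}},\qquad K_t=\{z\in K_{t-1}\,|\,\ip{u^t}{z-y^t}\le0\}.$$
Applying Lemma \ref{tools} a) to both sides of each cut, we see that all $K_t$ have positive measure and
\begin{equation}\label{volup}
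\nu(K_T)\le(1-1/e)^T<e^{-9T/20}.
\end{equation}

We claim that no point $z$ with $\norm{z-\bar x}_1\le\rho$ satisfies $\ip{y^t-x^t}{x^t-z}\ge\varepsilon$ for all $t$. For such a point,
$$\ip{u^t}{y^t-z}\ge\norm{y^t-x^t}+\frac{\varepsilon}{\norm{y^t-x^t}}\ge2\sqrt\varepsilon=4\ell.$$
Hence $K_T\supseteq z+\ell Q$, where $Q=\{w\,|\,|\ip{u^t}{w}|\le4\text{ for all }t\}$. The triangle inequality in the exponent of the density gives
\begin{equation}\label{shift}
\nu(K_T)\ge e^{-\rho/\ell}\,\mathbb P(\zeta\in Q).
\end{equation}

To estimate the last probability, we write $\zeta$ as a Gaussian mixture (compare \cite{ent}). Its coordinates have the law of $\sqrt{2E_j}\,g_j$, where the $E_j$ are exponential with mean one, the $g_j$ are standard Gaussian, and all are independent. Given $(E_j)$, the variables $\ip{u^t}{\zeta}$ are jointly Gaussian with variances $v_t=2\sum_j(u^t_j)^2E_j$, and $\mathbb Ev_t=2$.

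A standard Gaussian $g$ satisfies $\mathbb P(|g|\le h)\ge e^{-2/h^2}$ for every $h>0$. Indeed, for $h\ge\sqrt2$, Chebyshev's inequality gives the lower bound $1-h^{-2}\ge e^{-2/h^2}$. For $h=\sqrt2/\tau$ with $\tau\ge1$, concavity of $h\mapsto\mathbb P(|g|\le h)$ gives the lower bound $1/(2\tau)\ge e^{-\tau^2}$. By Lemma \ref{tools} b) and Jensen's inequality,
$$\mathbb P(\zeta\in Q)\ge\mathbb E\exp\Big(-\frac18\sum_{t=1}^Tv_t\Big)\ge e^{-T/4}.$$
Now (\ref{volup}) and (\ref{shift}) imply $T<5\rho/\ell=20\sqrt{\rho/\sigma}$. This contradiction proves the claim.

By the claim and the minimax theorem, there are weights $\omega_t\ge0$ with sum one such that
$$\sum_t\omega_t\ip{y^t-x^t}{x^t-z}\le\varepsilon\quad\text{whenever }\norm{z-\bar x}_1\le\rho.$$
Such weights can be found from the answers by linear programming. Put $\bar x'=\sum_t\omega_tx^t$. Taking $z=x^*$ and using (\ref{cut}), we get $\sigma\norm{\bar x'-x^*}_1\le\varepsilon=\sigma\rho/4$.
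\end{proof}

\begin{theorem}\label{upper}
There is a proximal algorithm which solves every game in $\mathcal M$ within
$$\min\big\{\lceil\Delta\rceil,\ 19\,s^{1/3}\Delta^{2/3}+2\big\}$$
steps. In particular, this applies to games satisfying (A1), (A2) and (A4) for which $\psi_a(\cdot,z)$ is convex for each $z\in X$ and $X^*$ is weakly sharp with modulus $\gamma$.
\end{theorem}
\begin{proof}
In view of Lemmas \ref{NI} and \ref{basic}, it is enough to attain the second term of the minimum. Put $\Lambda=(R/\sigma)^{2/3}=s^{1/3}\Delta^{2/3}$. Run $T_0=\lceil8\Lambda\rceil$ steps of PPA from $x^0$. By (\ref{cut}),
$$2\sigma\norm{x^t-x^*}_1\le2\ip{x^{t-1}-x^t}{x^t-x^*}\le\norm{x^{t-1}-x^*}^2-\norm{x^t-x^*}^2.$$
Hence the average $\bar x$ of $x^1,\dots,x^{T_0}$ satisfies
$$\norm{\bar x-x^*}_1\le\frac{R^2}{2\sigma T_0}\le\frac{\sigma\Lambda^2}{16}=:\rho_0.$$
Apply Lemma \ref{shrink} with radii $\rho_j=4^{-j}\rho_0$ for as long as $\rho_j>\sigma$. Each application takes at most $21\sqrt{\rho_j/\sigma}$ steps, so together they take at most $42\sqrt{\rho_0/\sigma}=10.5\Lambda$ steps. We are left with a point $y$ such that $\norm{y-x^*}\le\sigma\le r\gamma$. By Lemma \ref{basic}, $J_r(y)=x^*$. The total number of steps is at most $18.5\Lambda+2$.
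\end{proof}

\begin{remark}
The gain requires moving the centers. For one scalar player with loss $\mu x^2/2$ on $[\gamma/\mu,\infty)$, a step of PPA changes the distance $\delta$ from $x^*$ into $\max\{0,(\delta-r\gamma)/(1+r\mu)\}$. For small $\mu>0$, PPA started at distance $R$ therefore takes exactly $\lceil\Delta\rceil$ steps.
\end{remark}

\begin{remark}
The closest result to Lemma \ref{shrink} that we know is due to Loginov et al. \cite[Appendix G]{loginov}. For monotone operators with a Euclidean Lipschitz bound on a known polytope inside an $\ell_1$-ball, they obtain a gap of order $(1+\log T)(1+\log2n)/T^2$ from $T$ evaluations. The certificate in Lemma \ref{shrink} shows the same quadratic decay for proximal steps, without logarithmic factors or dependence on $n$. We make no claim about the arithmetic cost of computing the barycenters.
\end{remark}

\section{Lower Bound for the Number of Proximal Steps}\label{low}

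We now show that Theorem \ref{upper} cannot be improved beyond an absolute constant, even for quadratic games.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for all $d,k,\gamma,r,R$, every proximal algorithm which solves all games in $\mathcal Q$ takes at least
$$c\,\min\big\{\Delta,\ s^{1/3}\Delta^{2/3}\big\}$$
steps on some game in $\mathcal Q$.
\end{theorem}

We use a resisting oracle \cite{ny} which, as in Nemirovsky's bounds for linear equations \cite{nem}, fixes the matrix of the game only on the span of its answers. The difficulty is that the equilibrium must end up at a vertex of a known polytope, with $F$ pointing strictly inward. We maintain a large set of candidate vertices and keep a fixed fraction of them at each step. Auxiliary scalar players let us maintain only inequalities for the candidates, and convert them at the end into the equations required by skew-symmetry.

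Until the last part of the proof, let $r=R=1$ and fix an integer $p\ge k+1$ with $m=pd\ge600$. Put
$$T=\lfloor m/600\rfloor,\qquad\beta=\frac1{100\sqrt m},\qquad\epsilon=\frac{\beta^2}8,\qquad\mu=\frac\epsilon8.$$

\subsection{Strategy Sets and Candidate Equilibria}

Let $\Sigma=\{\pm m^{-1/2}\}^m$, and call $2^{-m}|V|$ the \textit{density} of a set $V\subseteq\Sigma$. For $z$ uniform on $\Sigma$ we have $\mathbb Ee^{\ip vz}\le e^{\norm v^2/(2m)}$, which gives Hoeffding's inequality
\begin{equation}\label{hoeff}
\mathbb P(\ip vz\ge h)\le e^{-mh^2/2}\quad\text{for }\norm v\le1,\ h>0.
\end{equation}

\begin{lemma}\label{split}
Suppose $V\subseteq\Sigma$ has density at least $e^{-m/64}$ and $L\subseteq\R^m$ is a subspace of dimension at most $m/32$. Then there is a unit vector $w\perp L$ such that each of the sets $V^\pm=\{z\in V\,|\,\pm\ip wz\ge2\beta\}$ has at least $|V|/100$ elements.
\end{lemma}
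\begin{proof}
Let $z$ be uniform on $\Sigma$ and let $g'$ be an independent standard Gaussian vector in $L$. Then
$$\mathbb Ee^{m\norm{P_Lz}^2/4}=\mathbb Ee^{\sqrt{m/2}\,\ip{g'}z}\le\mathbb Ee^{\norm{g'}^2/4}=2^{(\dim L)/2}.$$
Hence $\mathbb P(\norm{P_Lz}^2\ge1/4)\le e^{-m/32}$. Now let $z,z'$ be independent and uniform on $V$, and put $\Pi=P_{L^\perp}$. By this estimate and (\ref{hoeff}), each of the inequalities
$$\norm{\Pi z}^2\ge\tfrac34,\qquad\norm{\Pi z'}^2\ge\tfrac34,\qquad\ip{\Pi z}{\Pi z'}\le\tfrac14$$
fails with probability at most $e^{-m/64}$. So all three hold with probability at least $1/2$.

Fix such a pair and let $g$ be a standard Gaussian vector in $L^\perp$. The angle between $\Pi z$ and $\Pi z'$ is at least $\pi/3$, so $\ip gz>0>\ip g{z'}$ with probability at least $1/6$. Both inner products have densities bounded by $1/2$, and $\mathbb P(\norm g>5\sqrt m)\le1/25$. Therefore the event
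$$\ip gz\ge\tfrac1{10},\qquad\ip g{z'}\le-\tfrac1{10},\qquad\norm g\le5\sqrt m$$
has probability at least $\frac16-\frac1{10}-\frac1{25}>\frac1{50}$. By averaging, some fixed $g$ satisfies these inequalities for at least $|V|^2/100$ pairs. For $w=g/\norm g$ we obtain $|V^+||V^-|\ge|V|^2/100$, which proves the lemma.
\end{proof}

Choose a maximal symmetric set $Z\subseteq\{\pm m^{-1/2}\}^d$ whose distinct elements differ in more than $d/1600$ coordinates. As in the Gilbert-Varshamov argument, the Hamming balls of radius $d/1600$ around $Z$ cover $\{\pm m^{-1/2}\}^d$, since an uncovered point could be added together with its negative. Each ball has at most $(1600e)^{d/1600}\le e^{d/128}$ points. Hence $Z^p\subseteq\Sigma$ has density at least $e^{-m/128}$. Distinct points of $Z$ are at Euclidean distance at least $1/(20\sqrt p)$.

The game has one scalar player with private set $\{1\}$, then $p$ \textit{main} players with private set $\operatorname{conv}Z$, and finally $T$ \textit{auxiliary} players with private set $[0,1]$. Thus $n=1+m+T$, and the product of the private sets is
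$$Y=\{1\}\times(\operatorname{conv}Z)^p\times[0,1]^T.$$
We write $x=(\lambda(x),\tilde x,\xi(x))\in\R\times\R^m\times\R^T$. Let $e_0$ be the first coordinate vector and $e_1,\dots,e_T$ the auxiliary coordinate vectors. The starting point is $x^0=e_0\in Y$, and the set of candidates is $V_0=\{1\}\times Z^p\times\{0\}$.

\subsection{Construction of the Answers}

For a query $(y^t,r_t)$, put $H_t(x)=\mu x+(x-y^t)/r_t$. Since $r_t\le1$, this map is strongly monotone with modulus one.

\begin{lemma}\label{answers}
The first $T$ queries of any proximal algorithm can be answered so that the following holds after each step $t$. There are a set $I\subseteq\{1,\dots,T\}$ with $|I|\le t$, vectors $v_j$ $(j\in I)$ spanning a subspace $U$, a linear map $M:U\to\R^n$ and a set $V\subseteq V_0$ with $|V|\ge100^{-t}|V_0|$, such that:
\begin{itemize}
\item[(i)] $\xi_j(v_j)>0$, and $\xi_l(v_j)=0$ for all $l\ne j$;
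\item[(ii)] $\ip{Mv_j}{v_j}>0$, and $\ip{Mv_j}{v_l}+\ip{Mv_l}{v_j}=0$ for distinct $j,l\in I$;
\item[(iii)] $\ip{Mv_j}{z}\le-\epsilon\norm{v_j}$ for $j\in I$ and $z\in V$;
\item[(iv)] $x^\tau\in U\cap Y$ and $-Mx^\tau-H_\tau(x^\tau)\in N_Y(x^\tau)$ for $1\le\tau\le t$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with $I=\emptyset$, $U=\{0\}$ and $V=V_0$. Suppose the statement holds after $t<T$ steps, and let $H=H_{t+1}$. The main parts of the points of $V$ form a set of density at least $100^{-T}e^{-m/128}\ge e^{-m/64}$. Apply Lemma \ref{split} with $L=\{\tilde u\,|\,u\in U\}$. We obtain a unit vector $w\perp U$, supported on the main coordinates, and sets $V^\pm\subseteq V$ of size at least $|V|/100$ on which $2\beta\le\pm\ip wz\le1$.

\smallskip
\textit{Step 1: two monotone maps.} Consider the closed convex cone
$$\mathcal K=\{q\in\R^n\,|\,\norm q\le2\lambda(q)\},$$
and define
$$\Omega^\pm(q)=\pm\beta\big(\ip wq\,e_0-\lambda(q)\,w\big)+(q-P_{\mathcal K}q)+\epsilon q.$$
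The first term is linear and skew-symmetric, and the second is the projection onto $\mathcal K^\circ$. Thus $\Omega^\pm$ is continuous and monotone, vanishes at $0$, and satisfies
\begin{equation}\label{pos}
\ip{\Omega^\pm(q)}q\ge\epsilon\norm q^2.
\end{equation}
Write $\lambda_+=\max\{\lambda(q),0\}$, and call $q$ \textit{good} for the sign $\pm$ if $\pm\ip wq\le\beta\lambda_+$. We claim that a good $q$ satisfies
\begin{equation}\label{good}
\ip{\Omega^\pm(q)}z\le-2\epsilon\norm q\quad\text{for each }z\in V^\pm.
\end{equation}
Put $\delta=\norm{q-P_{\mathcal K}q}$. Then $-\lambda(q)\le\delta$ and $\norm q\le2\lambda(P_{\mathcal K}q)+\delta\le2\lambda_++3\delta$. Since $\lambda(z)=1$ and $\norm z=\sqrt2$, we have $z+\frac16\mathbb B\subseteq\mathcal K$, and so $\ip{q-P_{\mathcal K}q}z\le-\delta/6$. Estimating the three terms of $\Omega^\pm$ in turn,
\begin{align*}
\ip{\Omega^\pm(q)}z&\le(-\beta^2\lambda_++\beta\delta)-\frac\delta6+2\epsilon\norm q\\
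&\le-\frac{\beta^2}2(2\lambda_++3\delta)+2\epsilon\norm q\le-2\epsilon\norm q.
\end{align*}

\textit{Step 2: one of the signs is good.} Fix $j\notin I$. Let $W_j$ be the subspace on which all auxiliary coordinates other than $\xi_j$ vanish. By (i), the sum $E_j=U\oplus W_j$ is direct, and $E_j$ consists of the vectors whose auxiliary coordinates outside $I\cup\{j\}$ vanish. Define $G^\pm:E_j\to E_j$ by
\begin{equation}\label{G}
\ip{G^\pm(u+q)}{u'+q'}=\ip{Mu}{u'+q'}-\ip{Mu'}q+\ip{\Omega^\pm(q)}{q'}
\end{equation}
for $u,u'\in U$ and $q,q'\in W_j$. By (ii), $\ip{Mu}u\ge0$ on $U$, so $G^\pm$ is continuous and monotone. Hence $VI(G^\pm+H,Y\cap E_j)$ has a unique solution $x^\pm=u^\pm+q^\pm$.

Put $\alpha^\pm=\pm\ip w{q^\pm}$. Test each variational inequality with the solution of the other and add. Since $w\perp U$, we obtain
\begin{align*}
(\alpha^++\alpha^-)^2\le\norm{x^+-x^-}^2&\le-\ip{\Omega^+(q^+)-\Omega^-(q^-)}{q^+-q^-}\\
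&\le2\beta\big(\alpha^+\lambda(q^-)+\alpha^-\lambda(q^+)\big).
\end{align*}
If neither $q^+$ nor $q^-$ were good for its sign, then $\alpha^\pm>0$ and $\beta\lambda(q^\pm)<\alpha^\pm$. This would give $(\alpha^++\alpha^-)^2<4\alpha^+\alpha^-$, which is impossible. For each $j\notin I$, we may therefore select a sign whose solution $x=u+q$ has a good $q$.

\smallskip
\textit{Step 3: the case where $q=0$ for every $j\notin I$.} By (\ref{G}), each selected solution $x$ then lies in $U$ and satisfies
\begin{equation}\label{old}
\ip{Mx+H(x)}{x'-x}\ge0\quad\text{for each }x'\in Y\cap E_j.
\end{equation}
In particular, it solves the strongly monotone problem $VI(M+H,Y\cap U)$, so $x$ does not depend on $j$. Given $x'\in Y$, let $x''$ be obtained from $x'$ by setting the auxiliary coordinates outside $I$ to zero. Adding (\ref{old}) for $x''$ and for the points $x+\xi_j(x')e_j$, $j\notin I$, gives the same inequality for $x'$. We answer $x$ and leave $I,U,M,V$ unchanged.

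\smallskip
\textit{Step 4: the case where $q\ne0$ for some $j\notin I$.} Fix this $j$, and write $G,\Omega,V'$ for $G^\pm,\Omega^\pm,V^\pm$ with the selected sign. For $\eta\in(0,1)$, let $x_\eta=u_\eta+q_\eta$ solve
$$VI\big(G+H,\ Y\cap E_j\cap\{\xi_j\ge\eta\}\big).$$
The set $Y$ is compact, and every cluster point of $x_\eta$ as $\eta\downarrow0$ solves $VI(G+H,Y\cap E_j)$. Hence $x_\eta\to x$ and $q_\eta\to q$.

Put $h=G(x_\eta)+H(x_\eta)$, which stays bounded as $\eta\downarrow0$. Let $I'$ consist of all auxiliary indices outside $I\cup\{j\}$, together with $j$ if $\xi_j(x_\eta)=\eta$. Define
$$f=G(x_\eta)-\sum_{l\in I'}\xi_l(h)\,e_l.$$
The vector $f+H(x_\eta)$ vanishes in the coordinates of $I'$ and agrees with $h$ in the others. A variational inequality on a product holds factor by factor, and so
$$-f-H(x_\eta)\in N_Y(x_\eta).$$
We answer $x_\eta$, add $j$ to $I$, replace $V$ by $V'$, and set
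$$v_j=q_\eta,\qquad Mv_j=f-Mu_\eta.$$
Then $\xi_j(v_j)\ge\eta$ and $Mx_\eta=f$, so (i) and (iv) hold. For $u'$ in the previous space $U$ and $z\in V'\subseteq W_j$, formula (\ref{G}) gives
\begin{gather*}
\ip{Mv_j}{u'}=-\ip{Mu'}{v_j},\qquad\ip{Mv_j}z=\ip{\Omega(q_\eta)}z,\\
\ip{Mv_j}{v_j}\ge\ip{\Omega(q_\eta)}{q_\eta}-\eta\,|\xi_j(h)|.
\end{gather*}
Since $q_\eta\to q\ne0$ and $V'$ is finite, (\ref{pos}) and (\ref{good}) show that (ii) and (iii) hold when $\eta$ is chosen small enough.
\end{proof}

\subsection{Completion to a Game with Quadratic Loss Functions}

\begin{lemma}\label{complete}
There are two games in $\mathcal Q$, with the above private sets and starting point and with modulus $\gamma=10^{-9}\sqrt s\,m^{-3/2}$, which have different NNE and produce all the answers of Lemma \ref{answers}.
\end{lemma}
\begin{proof}
Take $I,U,M,V$ after step $T$. We have $\norm{\tilde x^t}\le1$ and $e^{-m/64}-Te^{-m/8}>2^{-m}$. By (\ref{hoeff}), at least two points $z\in V$ satisfy
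\begin{equation}\label{far}
\ip{\tilde z}{\tilde x^t}\le\tfrac12\quad\text{for }t=0,1,\dots,T.
\end{equation}
For each such $z$, we construct a game with NNE $z$.

\smallskip
\textit{The losses.} By (i), $z\notin U$. Put $f_0=\frac\epsilon4(1,-\tilde z,0)$, so that $\ip{f_0}z=0$ and $\norm{f_0}\le\epsilon/2$. Extend $M$ to $U'=U\oplus\R z$ by $Mz=f_0+\sum_{j=1}^Tc_je_j$, where $c_j=\epsilon/2$ for $j\notin I$ and
$$c_j=\frac{-\ip{Mv_j}z-\ip{f_0}{v_j}}{\xi_j(v_j)}\quad\text{for }j\in I.$$
By (iii), $c_j\ge\epsilon/2$ for all $j$. Moreover, $\ip{Mz}z=0$ and $\ip{Mz}{v_j}=-\ip{Mv_j}z$.

Let $D_0$ be the diagonal matrix with entry $\ip{Mv_j}{v_j}/\xi_j(v_j)^2>0$ at each auxiliary coordinate $j\in I$, and with zeros elsewhere. Define $S=M-D_0$ on $U'$. Checking on the basis $z,(v_j)_{j\in I}$ by means of (i) and (ii), we find $\ip{Su}{u'}=-\ip{Su'}u$ for all $u,u'\in U'$.

Let $W$ be spanned by the main coordinate vectors and the $e_j$ with $j\in\{1,\dots,T\}\setminus I$. By (i) and $\lambda(z)=1$, we have $\R^n=U'\oplus W$. Extend $S$ to $\R^n$ by
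$$\ip{Sq}u=-\ip{Su}q,\qquad\ip{Sq}{q'}=0\qquad(q,q'\in W,\ u\in U').$$
Then $S$ is skew-symmetric. Its diagonal blocks vanish, because the main coordinates lie in $W$ and all other players are scalar. By Remark \ref{skew}, the map
$$F(x)=Sx+D_0x+\mu x$$
comes from a quadratic game of the required type. On $U'$ it equals $Mx+\mu x$.

\smallskip
\textit{The shared constraints.} For each main player $i$, define the affine function $\phi_i(x)=\ip{z_i}{z_i-x_i}$, and put $\phi(x)=\sum_i\phi_i(x)=1-\ip{\tilde z}{\tilde x}$. If $x_i\in Z$, then $\phi_i(x)=\frac12\norm{x_i-z_i}^2$. The separation of $Z$ and convexity give
\begin{equation}\label{block}
\frac{\norm{x_i-z_i}}{40\sqrt p}\le\phi_i(x)\le\frac2p\quad\text{for each }x\in Y.
\end{equation}
If $k=0$, let $X=Y$. Otherwise, divide the main players into $k$ groups of size at most $2p/k$, and let $X$ consist of the points $x\in Y$ with
$$\sum_{i\in\mathcal G}\phi_i(x)\le\frac8k\,\phi(x)\quad\text{for each group }\mathcal G.$$
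These are $k$ linear constraints, and $z$ satisfies them. By (\ref{block}), their left sides are at most $4/k$ on $Y$. So (\ref{far}) shows that $x^0,\dots,x^T\in X$. Since $N_Y(x^t)\subseteq N_X(x^t)$, property (iv) and Lemma \ref{NI} b) give $x^t=J_{r_t}(y^t)$ for $t=1,\dots,T$.

\smallskip
\textit{Weak sharpness.} For every $k\ge0$ and $x\in X$, we have $\sum_i\phi_i(x)^2\le\frac{16}{k+1}\phi(x)^2$. Using (\ref{block}) and $p/(k+1)=m/s\ge1$, we get
$$\norm{x-z}\le160\sqrt{m/s}\,\Big(\phi(x)+\sum_j\xi_j(x)\Big).$$
The main part of $F(z)$ is $(\mu-\epsilon/4)\tilde z=-\mu\tilde z$, and its auxiliary coordinates are $c_j\ge\mu$. Therefore
$$\ip{F(z)}{x-z}=\mu\phi(x)+\sum_jc_j\xi_j(x)\ge\frac\mu{160}\sqrt{\frac sm}\,\norm{x-z}.$$
As $\mu=1/(640000\,m)$, this is (\ref{sharp}) with the stated modulus. The map $F$ is strongly monotone, so $z$ is the only NNE. Finally, $\norm{x^0-z}=1$.
\end{proof}

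\begin{proof}[Proof of Theorem \ref{lower}]
Multiplying the strategy sets of a quadratic game by $R$ and dividing its matrix by $r$ multiplies the modulus by $R/r$, and turns proximal steps of size $\rho$ into steps of size $r\rho$. Thus we may assume $r=R=1$ and $\gamma=1/\Delta$. Put
$$\Lambda=\min\{\Delta,s^{1/3}\Delta^{2/3}\},\qquad c=\frac1{1800\cdot10^9}.$$

At least one step is always needed. Indeed, on $\{1\}\times[-1,1]$ with $x^0=(1,0)$, the two maps
$$F(x)=\big(x_1\mp(\gamma+1)x_2,\ x_2\pm(\gamma+1)x_1\big)$$
define games in $\mathcal Q$ with different NNE. So we may suppose $c\Lambda\ge1$.

Let $\Gamma=10^{-9}\Delta\ge1$. Choose integers $1\le d'\le d$ and $0\le k'\le k$ such that $s'=d'(k'+1)$ satisfies
$$\tfrac12\min\{s,\Gamma\}\le s'\le\min\{s,\Gamma\}.$$
This is possible because increasing $d'$ or $k'$ by one at most doubles $s'$. Since $s'\le(s'\Gamma^2)^{1/3}$, there is a largest positive multiple $m$ of $s'$ not exceeding $(s'\Gamma^2)^{1/3}$. It satisfies
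$$m\ge\tfrac12(s'\Gamma^2)^{1/3}\ge\tfrac13\,10^{-9}\Lambda=600c\Lambda\ge600$$
and $10^{-9}\sqrt{s'}\,m^{-3/2}\ge\gamma$.

Apply Lemmas \ref{answers} and \ref{complete} with $d',k'$ and $p=m/d'\ge k'+1$. They give two games in $\mathcal Q$ with the same input, the same first $\lfloor m/600\rfloor$ answers and different NNE. An algorithm that stopped within these steps would give the same output on both games. Hence it needs at least $\lfloor m/600\rfloor+1\ge c\Lambda$ steps.
\end{proof}

\begin{remark}
Theorems \ref{upper} and \ref{lower} establish (\ref{law}) for both $\mathcal M$ and $\mathcal Q$. For $k=0$ the hard games have the known feasible set $Y$, which is a box when $d=1$. Consequently, for each fixed $k$, the order $\min\{\Delta,d^{1/3}\Delta^{2/3}\}$ remains optimal even if the algorithm is also told the shared constraints. Our proof of the additional factor $(k+1)^{1/3}$ uses that it is not told them. We do not know the exact dependence on $k$ when they are known, nor whether randomization can lower the exponent.
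\end{remark}

\begin{thebibliography}{99}

\bibitem{homidan} S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, arXiv:1705.03271 (2017).

\bibitem{bemporad} A. Bemporad, T. Tatarenko, A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems, arXiv:2611.18351 (2026).

\bibitem{burke} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340--1359.

\bibitem{ent} A. Eskenazis, P. Nayar, T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, Ann. Probab. 46 (2018), 2908--2945.

\bibitem{ffp} F. Facchinei, A. Fischer, V. Piccialli, On generalized Nash games and variational inequalities, Oper. Res. Lett. 35 (2007), 159--164.

\bibitem{fp} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

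\bibitem{ferris} M. C. Ferris, Finite termination of the proximal point algorithm, Math. Program. 50 (1991), 359--366.

\bibitem{kanzow} A. von Heusinger, C. Kanzow, Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions, Comput. Optim. Appl. 43 (2009), 353--377.

\bibitem{jang} U. Jang, S. Das Gupta, E. K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704 (2023).

\bibitem{loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).

\bibitem{lv} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007), 307--358.

\bibitem{marcotte} P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities, SIAM J. Optim. 9 (1998), 179--189.

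\bibitem{nash} J. Nash, Non-cooperative games, Ann. of Math. 54 (1951), 286--295.

\bibitem{nor} A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52--78.

\bibitem{nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153--175.

\bibitem{ny} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{nguyen} L. V. Nguyen, Q. H. Ansari, X. Qin, Linear conditioning, weak sharpness and finite convergence for equilibrium problems, J. Global Optim. 77 (2020), 405--424.

\bibitem{park} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.

\bibitem{rock} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

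\bibitem{rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965), 520--534.

\bibitem{sidak} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.

\bibitem{sv} A. Sultana, S. Valecha, Finite convergence criteria for normalized Nash equilibrium through weak sharpness and linear conditioning, arXiv:2302.00961 (2023).

\end{thebibliography}

\end{document}
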